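\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\K}{{\sf K}}
\newcommand{\W}{{\sf W}}
\newcommand{\A}{{\sf A}}
\renewcommand{\phi}{\varphi}
\newenvironment{proof}{\noindent{\sc Proof.}}{\hfill$\boxtimes$\par\medskip}

\title{A Short Completeness Proof for the Logic of Know-Who}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper gives a short proof of Epstein and Naumov's strong completeness theorem for the logic of modalities ``knows who'', ``knows'', and ``for all agents''. The canonical model is defined in one step, by taking states to be functions from agents to maximal consistent sets, and every agent is present in every state. The same construction refutes each unprovable formula in a finite model, which shows that the logic is decidable.
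\end{abstract}

\section{Introduction}

An autonomous agent can know that somebody has a certain property without knowing who it is. \citet{en21} captured this difference by a know-who modality, axiomatized it together with knowledge and quantification over agents, and proved that their system is strongly complete. Their proof arranges maximal consistent sets into a tree and develops a special method for building two such sets simultaneously. In this paper we prove the same theorem without either device. Apart from propositional reasoning, our proof needs only the usual existence lemma for S5, which we also prove.

\subsection{Two Envelopes}

Ann and Bob each receive a sealed envelope. Both are told that exactly one of the envelopes contains a prize. It is Ann's in state $s_1$ and Bob's in state $s_2$, and neither person can tell these states apart. Thus, Ann knows that somebody has the prize. If the only available names are ``Ann'' and ``Bob'', then she does not know who.

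Let $x$ be the set of all formulae true of Ann in state $s_1$ and let $y$ be the set of all formulae true of Bob in that state. Formulae of the logic do not mention particular agents or names. Hence, by symmetry, the whole situation is described by the following table:
\[
\begin{array}{c|cc}
 & \mbox{Ann} & \mbox{Bob}\\ \hline
s_1 & x & y\\
s_2 & y & x
\end{array}
\]
Sets $x$ and $y$ agree on ``for all agents'' formulae, because they occur in the same state. They also agree on ``knows'' formulae, because they describe Ann in two states that she cannot distinguish. Suppose that we try to recover states from formulae of the first kind and agents from formulae of the second. We get a single state with a single agent, who both has and does not have the prize. This is the obstacle that led Epstein and Naumov to their tree.

The table itself has no such defect. Its rows contain the same sets, but they are different {\em functions} from agents to sets. We therefore define a state to be a row, and we put all admissible rows into the model at once.

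\subsection{Outline}

The next three sections recall the models, the syntax, and the semantics of the logic. We then discuss earlier work, list the axioms, and check their soundness. Section Completeness Overview compares our argument with the original one, and Section Completeness contains the entire proof. Before concluding, we adapt the proof to finite models.

\section{Grove-Halpern Models}

The definitions in this section and the next two are those of \citet{en21}, who build on the semantics of names due to \citet{gh91}.

\begin{definition}\label{model}
A model $(S,A,P,\{\sim_a\}_{a\in A},N,I,\pi)$ consists of
\begin{enumerate}
\item a set $S$ of states,
\item a set $A$ of agents,
\item for each agent $a$, a set $P(a)\subseteq S$ of states in which $a$ is present,
\item for each agent $a$, an equivalence relation $\sim_a$ on $P(a)$,
\item a set $N$ of names,
\item a relation $I\subseteq A\times S\times N\times A$ such that, whenever $a\in A$, $s\in P(a)$, and $n\in N$,
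\begin{enumerate}
\item $(a,s,n,b)\in I$ for at least one agent $b$,
\item $s\in P(b)$ for every agent $b$ with $(a,s,n,b)\in I$,
\end{enumerate}
\item for each propositional variable $p$, a set $\pi(p)\subseteq\{(a,s)\mid a\in A,\ s\in P(a)\}$.
\end{enumerate}
\end{definition}

Statement $(a,s,n,b)\in I$ says that name $n$, as used by agent $a$ in state $s$, refers to agent $b$. A name may refer to several agents. We call a model {\em finite} if sets $S$, $A$, and $N$ are finite.

\section{Syntax}

The set $\Phi$ of formulae is generated from a countable set of propositional variables by the grammar
\[
\phi:=p\;|\;\neg\phi\;|\;\phi\to\phi\;|\;\W\phi\;|\;\K\phi\;|\;\A\phi.
\]
As in the logic of friendship \citep{slg13}, a formula expresses a property of an agent in a state. The agent has property $\W\phi$ if she knows who has property $\phi$, property $\K\phi$ if she knows that she herself has it, and property $\A\phi$ if everyone present has it. In our example, if $p$ means ``has the prize'', then $\K\neg\A\neg p$ is true of Ann and $\W p$ is not. Symbol $\top$ abbreviates $p_0\to p_0$ for a fixed variable $p_0$, and $\Box$ stands for either $\A$ or $\K$.

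\section{Semantics}

\begin{definition}\label{sat}
For an agent $a$ and a state $s\in P(a)$ of a model, relation $(a,s)\Vdash\phi$ is given by recursion:
\begin{enumerate}
\item $(a,s)\Vdash p$ iff $(a,s)\in\pi(p)$,
\item $(a,s)\Vdash\neg\phi$ iff $(a,s)\nVdash\phi$,
\item $(a,s)\Vdash\phi\to\psi$ iff $(a,s)\nVdash\phi$ or $(a,s)\Vdash\psi$,
\item $(a,s)\Vdash\A\phi$ iff $(b,s)\Vdash\phi$ for all agents $b$ with $s\in P(b)$,
\item $(a,s)\Vdash\K\phi$ iff $(a,s')\Vdash\phi$ for all states $s'\in P(a)$ with $s\sim_a s'$,
\item $(a,s)\Vdash\W\phi$ iff some name $n\in N$ has the following property: $(b,s')\Vdash\phi$ for all states $s'\in P(a)$ and all agents $b$ with $s\sim_a s'$ and $(a,s',n,b)\in I$.
\end{enumerate}
\end{definition}

We say that a name with the property in item 6 is a {\em witness} for $\phi$ at $(a,s)$.

\section{Related Literature}

The logical system and its completeness theorem are due to \citet{en21}. \citet{ent23} later studied de dicto and de re forms of know-who and presented a complete system for the de dicto form together with $\K$ and $\A$. Our comparisons refer to the proof as it is described in the first of these papers. We have not examined the proof in the second.

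The closest construction to ours is the ``matrix'' technique, which \citet{nt23} introduced for a logic of telling agents apart and \citet{np25} adapted to a logic of awareness. There, too, a model is a table of maximal consistent sets with states as rows and agents as columns. Naumov and Pavlova obtain their table as the limit of a chain of finite tables, meeting one requirement at a time. Our table needs no such process, because we can describe all of its rows in advance.

Several other ideas are related. Treating a state as a tuple and comparing states by one coordinate is the basis of interpreted systems \citep{fhmv95}. Functions into a set of types appear as ``runs'' in the method of quasimodels \citep{gkwz03}, where they represent individuals rather than states. \citet{bf20} showed that the logic of frames with two indexed relations is a fusion, so such frames force no interaction between the two modalities. \citet{bs25} use copies of a Kripke model, instead of unravelling it, to ensure that no two distinct points are related by all of its relations. We do not rely on results from any of these works.

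\section{Axioms}

The system of \citet{en21} has as axioms all propositional tautologies in language $\Phi$ and all instances of the following schemes:
\begin{enumerate}
\item Truth: $\Box\phi\to\phi$,
\item Distributivity: $\Box(\phi\to\psi)\to(\Box\phi\to\Box\psi)$,
\item Negative Introspection: $\neg\Box\phi\to\Box\neg\Box\phi$,
\item Know-Nobody: $\A\neg\phi\to\neg\W\phi$,
\item Know-All: $\K\A(\phi\to\psi)\to(\W\phi\to\W\psi)$,
\item Introspection of Know-Who: $\W\phi\to\K\W\phi$.
\end{enumerate}
Its inference rules are Modus Ponens and Necessitation, which derives each of $\A\phi$, $\K\phi$, and $\W\phi$ from $\phi$. Notation $\vdash\phi$ means that $\phi$ is a theorem of this system. Notation $X\vdash\phi$ means that $\phi$ follows from the theorems and the members of set $X$ by Modus Ponens alone.

Let $M$ be the set of all maximal consistent sets of formulae. We use the following standard facts of propositional logic \citep[see][Chapter 4]{brv01}. Relation $\vdash$ satisfies the deduction theorem. Every $x\in M$ contains all theorems and is closed under Modus Ponens. Also, $\neg\phi\in x$ iff $\phi\notin x$, and $\phi\to\psi\in x$ iff $\phi\notin x$ or $\psi\in x$. Finally, by Lindenbaum's lemma, if $X\nvdash\phi$, then there is $x\in M$ such that $X\subseteq x$ and $\phi\notin x$.

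\section{Soundness}

Soundness is also due to \citet{en21}. We use it only for decidability. The statement below makes explicit that the Necessitation rule for $\W$ needs at least one name.

\begin{theorem}\label{soundness}
If $\vdash\phi$, then $(a,s)\Vdash\phi$ for every agent $a$ and state $s\in P(a)$ of every model with a nonempty set of names.
\end{theorem}
\begin{proof}
Modalities $\A$ and $\K$ are interpreted by equivalence relations on pairs $(a,s)$ with $s\in P(a)$, so the S5 axioms and rules are sound. By conditions 6(a) and 6(b) of Definition~\ref{model}, a witness for $\phi$ at $(a,s)$ refers to some agent who is present in $s$ and satisfies $\phi$ there. This gives Know-Nobody. If $(a,s)\Vdash\K\A(\phi\to\psi)$, then, by condition 6(b), a witness for $\phi$ at $(a,s)$ is also a witness for $\psi$. This gives Know-All. Being a witness at $(a,s)$ depends only on $a$ and the $\sim_a$-class of $s$, which gives Introspection of Know-Who. Finally, every name is a witness for a valid formula, so Necessitation for $\W$ is sound.
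\end{proof}

\section{Completeness Overview}

Epstein and Naumov identify three difficulties in proving completeness.

The first is to assign a single maximal consistent set to an agent in a state. They define agents and states as classes of nodes of a labeled tree and use uniqueness of paths in the tree. For us, a state $s$ is a function, and the set assigned to agent $a$ is its value $s(a)$. We require only that the values of $s$ be exactly the maximal consistent sets that share a given collection of $\A$-formulae. Any agent can receive any set in some state, and this takes care of modality $\K$. Although all agents are present in all states, modalities $\K$ and $\A$ are not forced to commute, because different agents have different relations $\sim_a$.

The second is to refute a formula $\W\psi$. For each name, this takes one set for the knowing agent and another for the agent being named. The original proof builds these sets simultaneously, by extending ``consonant'' pairs. We observe that they can be chosen one after the other. If a set contains $\W\chi$ but not $\W\psi$, then, by the Know-All axiom, it does not contain $\K\A(\chi\to\psi)$. Removing $\K$ gives the first set, and then removing $\A$ gives the second.

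The third is the choice of names. Here we keep their solution. Names are formulae. Name $n$ refers to the agents with property $n$ if its user has property $\W n$, and to all agents otherwise.

\section{Completeness}

For $x,y\in M$, we write $x\equiv_\Box y$ if $x$ and $y$ contain the same formulae of the form $\Box\psi$. This is an equivalence relation. We start with the textbook existence lemma for S5.

\begin{lemma}\label{box}
For any $x\in M$, we have $\Box\phi\in x$ iff $\phi\in y$ for all $y\in M$ such that $x\equiv_\Box y$.
\end{lemma}
\begin{proof}
$(\Rightarrow):$ If $\Box\phi\in x$ and $x\equiv_\Box y$, then $\Box\phi\in y$. Thus, $\phi\in y$ by the Truth axiom.

$(\Leftarrow):$ Suppose that $\Box\phi\notin x$ and let $Y=\{\psi\mid\Box\psi\in x\}$. Then $Y\nvdash\phi$. Otherwise, $\vdash\psi_1\to(\dots\to(\psi_k\to\phi)\dots)$ for some $\psi_1,\dots,\psi_k\in Y$, and Necessitation and Distributivity would give $\Box\phi\in x$. Hence, there is $y\in M$ such that $Y\subseteq y$ and $\phi\notin y$. It remains to show that $x\equiv_\Box y$.

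If $\Box\psi\notin x$, then $\Box\neg\Box\psi\in x$ by Negative Introspection, so $\neg\Box\psi\in Y\subseteq y$. Thus, every $\Box$-formula of $y$ belongs to $x$. Conversely, if $\Box\psi\notin y$, then $\Box\neg\Box\psi\in y$ by Negative Introspection. This $\Box$-formula belongs to $x$, as just shown. Therefore, $\Box\psi\notin x$ by the Truth axiom.
\end{proof}

\subsection{Canonical Model}

\begin{definition}\label{canonical}
The canonical model has the following components:
\begin{enumerate}
\item $A=M$,
\item $S$ is the set of all functions $s:A\to M$ whose range is an equivalence class of $\equiv_\A$,
\item $P(a)=S$ for each agent $a$,
\item $s\sim_a s'$ iff $s(a)\equiv_\K s'(a)$,
\item $N=\Phi$,
\item $(a,s,n,b)\in I$ iff $\W n\notin s(a)$ or $n\in s(b)$,
\item $\pi(p)=\{(a,s)\mid p\in s(a)\}$.
\end{enumerate}
\end{definition}

We take $A=M$ only to have enough agents. The formulae true of agent $a$ in state $s$ will be the members of $s(a)$, not those of $a$.

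\begin{lemma}\label{casting}
For any $a\in A$ and any $x\in M$, there is a state $s\in S$ such that $s(a)=x$.
\end{lemma}
\begin{proof}
Let $C$ be the $\equiv_\A$-class of $x$. Let function $r:M\to C$ fix each element of $C$ and map all other elements to $x$. Let $\tau$ be the permutation of $M$ that exchanges $a$ and $x$ and fixes everything else. Then $s=r\circ\tau$ has range $C$, and $s(a)=x$.
\end{proof}

\begin{lemma}\label{modalities}
For any agent $a\in A$ and any state $s\in S$,
\begin{enumerate}
\item $\A\phi\in s(a)$ iff $\phi\in s(b)$ for all agents $b$,
\item $\K\phi\in s(a)$ iff $\phi\in s'(a)$ for all states $s'$ such that $s\sim_a s'$,
\item if $s\sim_a s'$, then $\W\phi\in s(a)$ iff $\W\phi\in s'(a)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Set $\{s(b)\mid b\in A\}$ is the $\equiv_\A$-class of $s(a)$ by the definition of a state. Set $\{s'(a)\mid s\sim_a s'\}$ is the $\equiv_\K$-class of $s(a)$ by Lemma~\ref{casting}. Thus, items 1 and 2 are instances of Lemma~\ref{box}. For item 3, if $\W\phi\in s(a)$, then $\K\W\phi\in s(a)$ by Introspection of Know-Who, so $\W\phi\in s'(a)$ by item 2. The converse is symmetric.
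\end{proof}

\begin{lemma}\label{is a model}
The canonical model satisfies Definition~\ref{model}.
\end{lemma}
\begin{proof}
Each $\sim_a$ is an equivalence relation because $\equiv_\K$ is one. Condition 6(b) holds because $P(b)=S$. To check condition 6(a), fix $a$, $s$, and $n$. If $\W n\notin s(a)$, then $(a,s,n,a)\in I$. If $\W n\in s(a)$, then $\A\neg n\notin s(a)$ by the Know-Nobody axiom. Hence, by item 1 of Lemma~\ref{modalities}, $n\in s(b)$ for some agent $b$. Therefore, $(a,s,n,b)\in I$.
\end{proof}

\subsection{Induction Lemma}

\begin{lemma}\label{induction}
$(a,s)\Vdash\phi$ iff $\phi\in s(a)$, for all $a\in A$, $s\in S$, and $\phi\in\Phi$.
\end{lemma}
\begin{proof}
We argue by induction on $\phi$, for all agents and states at once. The case of a variable holds by the definition of $\pi$, and the Boolean cases hold because $s(a)$ is a maximal consistent set. The cases of $\A$ and $\K$ follow from the induction hypothesis and items 1 and 2 of Lemma~\ref{modalities}. Let $\phi$ be $\W\psi$.

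$(\Leftarrow):$ Suppose that $\W\psi\in s(a)$. We show that name $\psi$ is a witness for $\psi$ at $(a,s)$. Let $s\sim_a s'$ and $(a,s',\psi,b)\in I$. Then $\W\psi\in s'(a)$ by item 3 of Lemma~\ref{modalities}. Hence, $\psi\in s'(b)$ by the definition of $I$. Thus, $(b,s')\Vdash\psi$ by the induction hypothesis.

$(\Rightarrow):$ Suppose that $\W\psi\notin s(a)$. We show that no name $n$ is a witness for $\psi$ at $(a,s)$. Let $\chi$ be $n$ if $\W n\in s(a)$, and let $\chi$ be $\top$ otherwise. In both cases $\W\chi\in s(a)$, since $\vdash\W\top$ by Necessitation. Hence, by the Know-All axiom,
\[
\K\A(\chi\to\psi)\notin s(a).
\]
By item 2 of Lemma~\ref{modalities}, there is a state $s'$ such that $s\sim_a s'$ and $\A(\chi\to\psi)\notin s'(a)$. By item 1 of the same lemma, there is an agent $b$ such that $\chi\in s'(b)$ and $\psi\notin s'(b)$.

If $\W n\in s'(a)$, then $\W n\in s(a)$ by item 3 of Lemma~\ref{modalities}, and so $n=\chi\in s'(b)$. Thus, $(a,s',n,b)\in I$ by the definition of $I$. At the same time, $(b,s')\nVdash\psi$ by the induction hypothesis. Therefore, $n$ is not a witness.
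\end{proof}

\begin{theorem}[strong completeness]\label{completeness}
For any set $X\subseteq\Phi$ and any formula $\phi$ such that $X\nvdash\phi$, there are a model, an agent $a$, and a state $s\in P(a)$ such that $(a,s)\Vdash\chi$ for all $\chi\in X$ and $(a,s)\nVdash\phi$. Moreover, the model can be chosen so that every agent is present in every state.
\end{theorem}
\begin{proof}
By Lindenbaum's lemma, there is $x\in M$ such that $X\subseteq x$ and $\phi\notin x$. Take any agent $a$ of the canonical model, for example $a=x$. By Lemma~\ref{casting}, there is a state $s$ such that $s(a)=x$. By Lemma~\ref{induction}, the formulae satisfied at $(a,s)$ are exactly the members of $x$.
\end{proof}

\section{Finite Models}

\citet{en21} conjectured that filtration would give weak completeness with respect to finite models, and hence decidability. To confirm this, it is enough to apply Definition~\ref{canonical} to a finite part of $M$.

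\begin{theorem}\label{finite}
If $\nvdash\phi_0$, then $(a,s)\nVdash\phi_0$ for some agent $a$ and state $s$ of a finite model that has at least one name and in which every agent is present in every state.
\end{theorem}
\begin{proof}
Let $N'$ consist of $\top$ and all formulae $\psi$ such that $\W\psi$ is a subformula of $\phi_0$. Let $\Sigma$ consist of all subformulae of $\phi_0$ and all subformulae of
\[
\A\neg\chi,\qquad \K\W\chi,\qquad \K\A(\chi\to\psi),\qquad\mbox{where }\chi,\psi\in N'.
\]
Set $\Sigma$ is finite and closed under subformulae, and $\W\psi\in\Sigma$ iff $\psi\in N'$. Choose a finite set $M'\subseteq M$ such that each $y\in M$ has a representative $y'\in M'$ with $y'\cap\Sigma=y\cap\Sigma$. For $x,y\in M'$, write $x\equiv'_\Box y$ if $x$ and $y$ contain the same $\Box$-formulae from $\Sigma$.

For $\Box\phi\in\Sigma$, Lemma~\ref{box} remains true with $M'$ and $\equiv'_\Box$ in place of $M$ and $\equiv_\Box$. The proof of part $(\Rightarrow)$ is unchanged. For part $(\Leftarrow)$, if $\Box\phi\notin x$, then the original lemma gives $y\in M$ such that $x\equiv_\Box y$ and $\phi\notin y$. Its representative satisfies $x\equiv'_\Box y'$ and $\phi\notin y'$.

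Now use $M'$, $\equiv'_\Box$, and $N'$ in Definition~\ref{canonical} in place of $M$, $\equiv_\Box$, and $\Phi$. The resulting sets of agents, states, and names are finite. The members of $M'$ are still maximal consistent sets, so they contain all instances of the axioms. The remaining proofs therefore apply as follows.
\begin{itemize}
\item Lemma~\ref{casting} holds with the same proof.
\item Items 1 and 2 of Lemma~\ref{modalities} hold when $\A\phi\in\Sigma$ and $\K\phi\in\Sigma$, respectively. Item 3 holds when $\phi\in N'$, because then $\K\W\phi\in\Sigma$.
\item Lemma~\ref{is a model} holds because it applies item 1 only to $\A\neg n$ with $n\in N'$, and this formula is in $\Sigma$.
\item Lemma~\ref{induction} holds for all $\phi\in\Sigma$. Indeed, if $\W\psi\in\Sigma$, then $\psi$ is a name. The proof applies item 3 only to $\psi,n\in N'$. It applies items 2 and 1 only to $\K\A(\chi\to\psi)$ and $\A(\chi\to\psi)$, which are in $\Sigma$ because $\chi,\psi\in N'$.
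\end{itemize}
Since $\nvdash\phi_0$ and $\phi_0\in\Sigma$, some $x\in M'$ does not contain $\phi_0$. Take any agent $a$ and a state $s$ such that $s(a)=x$. Then $(a,s)\nVdash\phi_0$.
\end{proof}

\begin{corollary}
The set of theorems of the logic of know-who is decidable.
\end{corollary}
\begin{proof}
Given $\phi$, search in parallel for a derivation of $\phi$ and for a finite model with at least one name that refutes $\phi$. Only the variables of $\phi$ need to be interpreted, so the second search is effective. By Theorems~\ref{soundness} and~\ref{finite}, exactly one of the searches succeeds.
\end{proof}

\section{Conclusion}

We have proved strong completeness of the logic of know-who with a canonical model that is defined in one step. Taking states to be functions replaces the tree, and two successive uses of the S5 existence lemma replace the consonant pairs. The proof also shows that, over models with at least one name, requiring every agent to be present in every state adds no valid formulae. Restricted to finitely many maximal consistent sets, the same construction gives the finite model property and decidability.

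\end{document}
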